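# A short identification proof for truncation by death problems

Claude

*Autonomous unpublished manuscript*

**Summary.** When trial participants die before their outcome is measured, the survivors in the two arms cease to be comparable, and interest often shifts to the Survivor Average Causal Effect (SACE). Zehavi and Nevo (2023) identified the SACE without monotonicity, under a principal ignorability assumption and a constant, unknown ratio between two principal scores. We give a simpler proof of their theorem. Their assumptions make the always-survivors and the untreated survivors two random subsamples of one population, namely those who would survive without treatment. A single imputed treatment contrast therefore has the same mean in both groups, and this equality is the theorem. The proof needs no auxiliary lemmas, covariate densities, Bayes' theorem or mixture decomposition. The same reasoning gives the accompanying sensitivity formulas.

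*Keywords:* conditional independence; principal stratification; survivor average causal effect

## 1. Introduction

Randomization balances the arms of a trial at baseline, but it does not balance those who are still alive at follow-up. This matters for outcomes such as quality of life, which exist only for the living and are said to be truncated by death (Zhang and Rubin, 2003). A standard response is to restrict attention to the *always-survivors*, who would live under either treatment (Robins, 1986; Frangakis and Rubin, 2002). The mean treatment effect in this group is the Survivor Average Causal Effect (SACE).

Since the always-survivors are a latent group, point identification calls for assumptions beyond the design. Hayden et al. (2005) combined an ignorability condition on the outcomes with conditional independence of the two potential survival statuses. Chiba et al. (2011) and Ding and Lu (2017) combined ignorability conditions with monotonicity, under which treatment never causes death. Zehavi and Nevo (2023), henceforth ZN, showed that the formula of Chiba et al. stays valid when treatment does cause deaths, provided that their rate among those who would otherwise have lived does not vary with the covariates and that ignorability holds in both arms. This is ZN's main theorem, and their matching methods rest on it.

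Related invariances have appeared since. Barnatchez et al. (2026) identify covariate summaries of the always-survivors under violations of monotonicity that are constant in the covariates. Piccininni and Stensrud (2026) use the fact that death through an independent mechanism leaves the distribution of risk factors among survivors unchanged.

This paper gives a simpler proof of ZN's theorem, with its assumptions and conclusion intact. First, we replace the calculation of the always-survivors' covariate distribution, and of their outcome regression under no treatment, by one independence statement. Second, we show that the proof uses each identifying condition once and that none of them can be dropped. Third, we recover in a few lines the more general sensitivity formula from which ZN deduced their theorem.

Section 2 fixes notation. Section 3 states the theorem, explains the argument and compares it with earlier ones. Section 4 treats the sensitivity formulas and Section 5 concludes. Proofs are collected in the Appendix, where Section A.1 is the entire proof of the theorem.

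## 2. Preliminaries

Let $A\in\{0,1\}$ be the treatment and $X$ a vector of baseline covariates, with an arbitrary distribution (ZN write $\boldsymbol X_0$). Under treatment level $a$, the potential survival status is $S(a)\in\{0,1\}$. The potential outcome $Y(a)$ is a real number when $S(a)=1$ and a placeholder $*$ otherwise. By the stable unit treatment value assumption (SUTVA), the observed status and outcome are $S=S(A)$ and $Y=Y(A)$.

The principal stratum $G$ takes the values $as$ (always-survivor), $har$ (harmed), $pro$ (protected) and $ns$ (never-survivor) when $(S(0),S(1))$ equals $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$, respectively. The principal scores are $\pi_g(X)=\Pr(G=g\mid X)$, and the estimand is
$$
\mathrm{SACE}=E[Y(1)-Y(0)\mid G=as].
$$
As is implicit in ZN, both arms and the always-survivor stratum have positive probability, and $Y(0)$ and $Y(1)$ are integrable in that stratum. Conditional means are taken with respect to conditional distributions. We write
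$$
m_a(X)=E(Y\mid A=a,S=1,X),\qquad a=0,1,
$$
for the outcome regressions among the observed survivors.

**Assumption 1** (Randomization). $A\perp\!\!\!\perp\{S(a),Y(a),X\}$ for $a=0,1$.

## 3. SACE identification

ZN impose two cross-world assumptions, one on survival and one on the outcomes.

**Assumption 2** (Constant principal score ratio, CPSR). There is a constant $\xi\in[0,\infty)$, which need not be known, such that $\pi_{har}(X)=\xi\,\pi_{as}(X)$ almost surely.

**Assumption 3** (Strong partial principal ignorability, SPPI). $Y(a)\perp\!\!\!\perp S(1-a)\mid S(a)=1,X$ for $a=0,1$.

Monotonicity is the case $\xi=0$. The theorem to be proved is the following.

**Proposition 1** (ZN, Proposition 1). *If SUTVA, randomization, CPSR and SPPI hold, then, whatever the value of $\xi$,*
$$
\mathrm{SACE}=E\big[m_1(X)-m_0(X)\mid A=0,S=1\big].\tag{1}
$$

The proof, in Section A.1, rests on the following picture. Consider the population $\{S(0)=1\}$. Each of its members has an outcome $Y(0)$. Impute the other outcome by $m_1(X)$ and form the contrast
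$$
D=m_1(X)-Y(0).
$$
Two subgroups of this population matter. Selecting on $S(1)=1$ gives the always-survivors, where the mean of $D$ is the SACE. Selecting on $A=0$ gives the untreated survivors, where the mean of $D$ is the right-hand side of (1). Each selection is independent of $D$, the first by CPSR and SPPI together and the second by randomization. Hence the two means agree.

Apart from SUTVA, the theorem has five conditions: randomization for each $a$, SPPI for each $a$, and CPSR. The proof invokes each of them exactly once, and any proof has to use them all.

**Proposition 2.** *For each of the five conditions, there is a distribution satisfying SUTVA and the other four for which both sides of (1) are defined and differ.*

The examples are listed in Section A.2.

### 3.1. Relation to earlier proofs

ZN's appendix offers two routes to (1). The first finds the share of always-survivors in each observed survivor group (their Lemma 1). It then computes a marginal stratum ratio, compares covariate densities by Bayes' theorem, and writes the density of the untreated survivors as a mixture (their Lemma 2). Finally, it solves a second mixture equation for the mean of $Y(0)$ and sets a sensitivity parameter to one.

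The second route specializes their Proposition 6, on conditionally exchangeable treatments, and is the shortest earlier proof we know of. It expresses $\pi_{as}(X)$ and $\Pr(G=as)$ through $\xi$ and the observed distribution, and obtains the covariate density of the always-survivors by Bayes' theorem (their Lemma 3). It then identifies both outcome regressions in that stratum and integrates them. One more use of Bayes' theorem brings the result to the form (1).

Both routes thus recover three features of the latent stratum: its covariate distribution and two regressions. The present proof identifies one regression, and transfers $X$ and $Y(0)$ together to an observed group. Table 1 records what is saved.

**Table 1.** Ingredients of the three proofs of (1).

| | ZN, first route | ZN, second route | Section A.1 |
|---|---|---|---|
| Auxiliary lemmas | 2 | 1 | 0 |
| Bayes' theorem for covariate densities | yes | yes | no |
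| Integration of principal scores | yes | yes | no |
| Mixture decomposition over strata | yes | no | no |
| Always-survivor regressions identified | 2 | 2 | 1 |

The first route also uses somewhat more than Assumption 1. Its Lemma 1 treats $A$ as independent of $(S(0),S(1),X)$ jointly. Physical randomization guarantees this, but the stated assumptions do not (Section A.3). The present proof needs Assumption 1 only as stated.

Several of our ingredients are borrowed. The identity (A1) for the treated arm appears in ZN, as does the reading of CPSR as a constant conditional survival probability. Imputing only one potential outcome is the usual way to identify an effect on the treated or the untreated (Imbens, 2004). Leaving the untreated survivors' outcomes unadjusted is familiar under monotonicity, when all of them are always-survivors (Ding and Lu, 2017; Isenberg et al., 2024, Identity 2). What we add is to merge CPSR with the $a=0$ half of SPPI, an instance of the contraction property of conditional independence (Dawid, 1979). This lets the argument for the monotone case run for every $\xi$.

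## 4. Sensitivity analyses

ZN derive (1) from a sensitivity formula, so it is natural to ask whether the shorter proof forfeits that formula. It does not, because only the choice of $D$ changes.

Let $\mu_{a,g}(X)=E[Y(a)\mid G=g,X]$. In place of SPPI, suppose that $Y(a)$ is integrable on $\{S(a)=1\}$ and that, for constants $\alpha_0$ and $\alpha_1$,
$$
\mu_{0,har}(X)=\alpha_0\,\mu_{0,as}(X),\qquad \mu_{1,pro}(X)=\alpha_1\,\mu_{1,as}(X),\tag{2}
$$
wherever both strata in the equation occur. With $p_a(X)=\Pr(S=1\mid A=a,X)$, put
$$
q_0(X)=\frac1{1+\xi},\qquad q_1(X)=\frac{p_0(X)}{(1+\xi)\,p_1(X)},\qquad w_a(X)=q_a(X)+\alpha_a[1-q_a(X)].
$$

**Proposition 3.** *Suppose that SUTVA, randomization, CPSR and (2) hold, and that $w_0(X)$ and $w_1(X)$ are almost surely nonzero among the always-survivors. Then*
$$
\mathrm{SACE}=E\left[\frac{m_1(X)}{w_1(X)}-\frac{m_0(X)}{w_0(X)}\ \middle|\ A=0,S=1\right].
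$$

Section A.4 contains the proof. The condition on $w_a$ is automatic when $\alpha_0,\alpha_1>0$. Taking $\xi=0$ gives ZN's Proposition 3. Taking $\alpha_1=1$ gives their Proposition 4, since $1/w_0=(1+\xi)/(1+\xi\alpha_0)$. The general case corresponds to the last row of their Table A1.

## 5. Discussion

Proposition 1 is due to ZN, and its earlier proofs are already elementary. Our contribution is to remove their intermediate calculations. Under monotonicity, the always-survivors are the whole population $\{S(0)=1\}$. Under CPSR and SPPI they are, as far as $X$ and $Y(0)$ are concerned, a random fraction $1/(1+\xi)$ of it. This explains why $\xi$ need not be known: the mean in a random subpopulation does not depend on the sampling fraction.

The proof also mirrors the matching procedure that the theorem supports. For an untreated survivor, $D$ is the expected outcome of an exactly matched treated survivor minus the unit's own outcome. The argument concerns identification only, and CPSR and SPPI remain cross-world assumptions that need subject-matter justification.

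## Appendix A. Proofs and additional theory

### A.1. Proof of Proposition 1

By SUTVA, randomization for $a=1$ and SPPI for $a=1$, in that order,
$$
m_1(X)=E[Y(1)\mid A=1,S(1)=1,X]=E[Y(1)\mid S(1)=1,X]=E[Y(1)\mid G=as,X]\tag{A1}
$$
almost surely on $\{G=as\}$. Hence $D=m_1(X)-Y(0)$ is integrable there, and $\mathrm{SACE}=E(D\mid G=as)$.

By SPPI for $a=0$ and then CPSR,
$$
\Pr[S(1)=1\mid S(0)=1,X,Y(0)]=\Pr[S(1)=1\mid S(0)=1,X]=\frac{\pi_{as}(X)}{\pi_{as}(X)+\pi_{har}(X)}=\frac1{1+\xi}.\tag{A2}
$$
This is a constant, so given $S(0)=1$, the variable $S(1)$ is independent of $(X,Y(0))$ and hence of $D$. So is $A$, by randomization for $a=0$. Therefore
$$
E[D\mid S(0)=1,S(1)=1]=E[D\mid S(0)=1]=E[D\mid S(0)=1,A=0].\tag{A3}
$$
The left-hand side is the SACE. By SUTVA, the right-hand side is $E[m_1(X)-Y\mid A=0,S=1]$, and conditioning on $X$ replaces $Y$ by $m_0(X)$. ∎

*Remark.* No overlap assumption is hidden here. The equalities in (A1) come from equalities of conditional distributions. They hold for every version of $m_1$, because $\{G=as\}$ is a subset of $\{S(1)=1\}$ of positive probability. Since $(X,Y(0))$ has the same distribution in all three groups of (A3), $m_1(X)$ is almost surely unique among the untreated survivors, and both $m_1(X)$ and $Y$ are integrable there.

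### A.2. Proof of Proposition 2

Let $A$, $U$ and $V$ be independent Bernoulli(1/2) variables, and generate the observed data by SUTVA. Each formula for a potential outcome applies where that outcome is defined.

*Without randomization for $a$.* Take $X$ constant, $S(0)=S(1)=1$, $Y(a)=A$ and $Y(1-a)=0$. Survival and $Y(1-a)$ are constant, so the other four conditions hold. The SACE is $a-1/2$, whereas the right-hand side of (1) is $a$.

*Without SPPI for $a$.* Take $X$ constant, $S(a)=1$, $S(1-a)=U$, $Y(a)=U$ and $Y(1-a)=0$. Randomization holds by construction, CPSR holds because $X$ is constant, and SPPI for $1-a$ holds because $Y(1-a)=0$. The SACE is $2a-1$, whereas the right-hand side of (1) is $(2a-1)/2$.

*Without CPSR.* Take $X=U$, $S(0)=1$, $S(1)=\max(U,V)$, $Y(0)=0$ and $Y(1)=X$. Randomization holds by construction, and SPPI holds because the outcomes are functions of $X$. The SACE is $\Pr[U=1\mid\max(U,V)=1]=2/3$, whereas the right-hand side of (1) is $E(X)=1/2$. ∎

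### A.3. Stratum shares under Assumption 1

Let $S(0)$, $S(1)$ and $X$ be independent Bernoulli(1/2) variables. Set $A=|S(1)-S(0)|$, and $Y(a)=1+aX$ when $S(a)=1$. For each $a$, the treatment is independent of $(S(a),X)$, which determines $Y(a)$, so Assumption 1 holds. SPPI holds because the outcomes of survivors are functions of $X$, and CPSR holds with $\xi=1$.

ZN's Lemma 1 would give $\Pr(G=as\mid A=a,S=1,X)=1/2$ in both arms. The actual value is one for $a=0$ and zero for $a=1$. The proof in Section A.1 never uses these shares and applies unchanged: both sides of (1) equal $1/2$.

### A.4. Proof of Proposition 3

By SUTVA and randomization, $p_a(X)=\Pr[S(a)=1\mid X]$ and $m_a(X)=E[Y(a)\mid S(a)=1,X]$. CPSR gives $p_0(X)=(1+\xi)\pi_{as}(X)$. Thus, almost surely on $\{G=as\}$,
$$
q_a(X)=\frac{\pi_{as}(X)}{p_a(X)}=\Pr[S(1-a)=1\mid S(a)=1,X].
$$
Conditioning on $S(1-a)$ and using (2) now gives $m_a(X)=w_a(X)\mu_{a,as}(X)$ there. Hence $\mathrm{SACE}=E(D\mid G=as)$ for
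$$
D=\frac{m_1(X)}{w_1(X)}-\frac{m_0(X)}{w_0(X)}.
$$
The last two equalities in (A2) do not use SPPI. They show that $S(1)$ is independent of $X$ given $S(0)=1$, and so is $A$ by randomization. As $D$ is a function of $X$, (A3) holds for it, and SUTVA turns the right-hand side of (A3) into $E(D\mid A=0,S=1)$. ∎
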